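\documentclass[preprint, authoryear, 11pt]{elsarticle}

\usepackage{amsfonts, amsmath, amssymb}
\usepackage{fullpage}
\usepackage{booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\title{\textsc{The Cost of Strategy-Proof Anonymous Markets for a Binary Event with Correlated Normal Signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discounting can stop non-myopic experts from deceiving a prediction market, but it leaves little with which to pay for later information. We ask whether any mechanism does better.

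Risk-neutral experts make $T$ public predictions of a binary event. Their signals are an invertible moving average, with known summable coefficients $\psi_0=1,\psi_1,\ldots$, of conditionally independent normal evidence of fixed total precision. Payments may be arbitrary square-integrable functions of the predictions and the outcome, but may not depend on who made which prediction. We require that truth be an equilibrium for every schedule, that expected rewards be non-negative and convex in the expert's belief, and that information earn at least what it earns in the logarithmic market.

If $\psi$ is non-increasing, a new undiscounted rule meets these requirements with a loss bounded independently of $T$. For every other $\psi$ the least expected loss is $\Theta(T)$, and it becomes $e^{\Theta(T)}$ if an expert who leaves the prediction unchanged must expect nothing. In particular, for first-order autoregressive signals with coefficient $\rho\in(-1,1)$, bounded loss is attainable exactly when $\rho\geq0$.
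\end{abstract}

\maketitle

\section{Introduction}

A prediction market should make it unprofitable to mislead, and it should go on paying for information for as long as it is open.

Suppose that analysts trade on whether a company will meet its earnings target. What an analyst hears today is partly news and partly an echo of what was heard last week. To tell the two apart she consults the earlier predictions. A false prediction therefore causes errors in the honest predictions that follow it, and its author is the person best placed to profit by correcting them.

The standard mechanism is the logarithmic market scoring rule (LMSR) of \cite{Hanson03}, which pays each prediction its logarithmic score less that of the previous one. It is truthful when signals are independent conditional on the outcome \citep{Chen10}, and often untruthful otherwise. \cite{Ban18} studies three remedies. One rewards each expert for a single prediction only, which requires verified identities. One pays everybody the final score, so the loss grows with the number of participants. The third, which he recommends, discounts scores over time. It needs no identities and has bounded loss, but a fixed discount per prediction makes the rewards vanish exponentially.

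We determine when such costs are unavoidable, over arbitrary payment rules, for a binary event and serially correlated normal signals.

\subsection{The Problem with Correlated Signals}

Even a small positive correlation makes the LMSR manipulable.

\begin{example}
\label{ex}
Each day's signal is that day's fresh evidence plus $\rho$ times the previous day's signal, where $0<\rho<1$. Predictions are paid by the LMSR.
\begin{itemize}
\item Alice receives the signals of Monday and Tuesday, and predicts on both days.
\item Bob receives Wednesday's signal and predicts.
\item Alice receives Thursday's signal and makes the last prediction.
\end{itemize}

Question: Is honesty Alice's best response to an honest Bob?

Answer: \textsc{No}. Let her misstate the log-odds by $\varepsilon$ on Monday and state them correctly on Tuesday. This is free, since Monday's score cancels from her total. Bob now misjudges how much of his signal is an echo, and errs by $\rho(1-\rho)\varepsilon$. Alice is paid for correcting him on Thursday.
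\end{example}

This deviation uses two predictions before Bob's. It cannot be found by examining each pair of Alice's consecutive predictions separately. We therefore treat her whole strategy directly, and do not use the reduction to three-move subgames in \cite{Ban18}.

\subsection{Goals of the Mechanism}

Our requirements adapt those of \cite{Ban18}. Formal definitions are in Section \ref{mechanisms}.

\begin{enumerate}
\item \textsc{Anonymity}: Each prediction has its own account. The mechanism knows the distribution of the signals, but not which accounts have the same owner.
\item \textsc{Prompt Truthfulness}: Whichever accounts an expert owns, announcing her true belief at every opportunity is a best response to the same behavior by others.
\item \textsc{Voluntary Participation}: After seeing the signal, an honest expert does not expect to lose on the account.
\item \textsc{Reward for Information}: The expected reward is convex in the expert's belief. The reward for bringing information, over that for repeating the current prediction, is at least as large as in the LMSR.
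\item \textsc{Bounded Loss}: The cost to the market maker does not grow when a fixed amount of evidence is divided among more predictions.
\item \textsc{No Free Riding}: An expert whose signal leaves the prediction unchanged expects nothing.
\end{enumerate}

\subsection{Our Results}

Let $\psi_i$ be the weight in a signal of evidence that is $i$ periods old. We assume that $\psi$ is summable, that the moving average is invertible, and that $T$ predictions share evidence of total precision $1$. Table \ref{card} gives the least expected loss at which goals 1--4 can be met, with and without goal 6.

\begin{table}[tb]
\caption{Least Expected Loss under Goals 1--4}
\centering
\begin{tabular}{lcc}
\toprule
Signals & Free Riding Allowed & No Free Riding\\
\midrule\midrule
Conditionally independent (LMSR) & $\Theta(1)$ & $\Theta(1)$\\
\midrule
$\psi$ non-increasing, $\psi_1>0$ & $\Theta(1)$ & open; at most $e^{3T}$\\
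Every other $\psi$ & $\Theta(T)$ & $e^{\Theta(T)}$\\
\bottomrule
\end{tabular}
\label{card}
\end{table}

\begin{enumerate}
\item \textsc{No discount when $\psi$ is non-increasing}: We apply to the LMSR payments the same moving average that generates the signals. The resulting rule meets goals 1--5 (Theorem \ref{filter}).

\item \textsc{Linear loss otherwise}: For every other $\psi$, goals 1--4 force an expected loss of order $T$ (Theorem \ref{linear}). Up to a constant factor, nothing is cheaper than paying each prediction by a separate scoring rule.

\item \textsc{Exponential decay without free riding}: For these $\psi$, goals 1--3 and 6, with convexity, force rewards to decay exponentially relative to the budget, with probability exponentially close to $1$ (Theorem \ref{exponential}). Keeping them at the LMSR level costs $e^{\Omega(T)}$, and a second new mechanism does so for at most $e^{3T}$ (Proposition \ref{directional}).
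\end{enumerate}

The lower bounds allow side bets on other experts' predictions, retroactive penalties and history-dependent discounts. Their starting point is that every anonymous strategy-proof mechanism responds to small lies as a signed combination of scoring rules does, with coefficients determined by the rewards of honest experts (Proposition \ref{local}).

\subsection{Related Literature}

The closest work is \cite{Ban18}. It classifies the three-move Alice-Bob-Alice game with normal signals and a continuous outcome under two scoring rules, and finds discounts that make it truthful. Theorem \ref{filter} builds on his observation that Alice's gain is Bob's loss. Discounted market scoring rules appear earlier in \cite{DS08} and \cite{Chen10}.

For a given scoring rule, \cite{CW16} characterize immediate revelation by informational substitutes. They also ask whether a rule can be designed to make given signals substitutes, and give negative results. \cite{Gao13} and \cite{KS18} analyze strategic play under given market scoring rules, and \cite{Ostrovsky12} studies aggregation in the limit. These papers keep the incremental form of payment, which we do not assume.

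Other payment rules include the group and marginal rewards of \cite{Conitzer09}, and the markets of \cite{SYY21} for conditionally i.i.d.\ signals, each reported once. \cite{GW12} obtain strategy-proof markets whose loss grows with the number of traders, in a model where beliefs are merged by fixed functions. \cite{CS11} study collusion among forecasters in a single round. \cite{DSE09} prove that rewards must decay exponentially for a different reason, namely unknown risk aversion. Our experts are risk neutral.

Section \ref{formulation} sets up the model. Section \ref{positive} presents the undiscounted rule, Section \ref{negative} the lower bounds, and Section \ref{matching} the mechanisms that match them. Section \ref{discussion} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation}
\label{formulation}

\subsection{Basics}

The outcome $X$ is uniform on $\{-1,1\}$. At time $t=1,\ldots,T$ the \emph{evidence} $Z_t$ and the \emph{signal} $Y_t$ are
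\begin{align}
Z_t=\mu X+W_t,\qquad Y_t=\sum_{i=0}^{t-1}\psi_iZ_{t-i}.
\end{align}
Here $0<\mu\leq1$, and the $W_t$ are standard normal, independent of each other and of $X$. Taking $\mu^2=1/T$ fixes the total precision.

Throughout, $\psi_0=1$ and $\sum_i|\psi_i|<\infty$. We also assume \emph{invertibility}: $\sum_i\psi_i\zeta^i\neq0$ for complex $|\zeta|\leq1$. By Wiener's lemma \citep{Wiener32}, in its power-series form, the reciprocal series $\sum_i\alpha_i\zeta^i$ then has $\sum_i|\alpha_i|<\infty$. The autoregressive signals $Y_t=\rho Y_{t-1}+Z_t$, $|\rho|<1$, have $\psi_i=\rho^i$.

Let $\F_t$ be the information in $Y_1,\ldots,Y_t$, or equivalently in $Z_1,\ldots,Z_t$. With $\theta_t=\mu(Z_1+\cdots+Z_t)$, Bayes' rule gives
\[
p_t:=\Pr(X=1\mid\F_t)=\frac{e^{\theta_t}}{2\cosh\theta_t}.
\]
Let $\E_0$ denote expectation when the $Z_t$ are instead independent standard normal variables, and let $\varphi$ be the standard normal density. For $\F_t$-measurable $f$,
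\begin{align}
\label{reference}
\E f=e^{-t\mu^2/2}\,\E_0[f\cosh\theta_t].
\end{align}

A \emph{schedule} assigns each time $t$ to a risk-neutral expert. She sees $Y_t$ and all earlier predictions, and announces a prediction, represented by its parameter $\hat\theta_t$. We put $\hat\theta_0=0$. The logarithmic score of the prediction is
\[
S_t=X\hat\theta_t-\log(2\cosh\hat\theta_t),
\]
and the LMSR pays $S_t-S_{t-1}$.

\subsection{Inferences from Predictions}

Announcing $\hat\theta_t$ amounts to claiming that the evidence was $\hat Z_t=(\hat\theta_t-\hat\theta_{t-1})/\mu$. An \emph{honest} expert believes the earlier claims, and so reports
\[
\hat Z_t=Y_t-\sum_{i=1}^{t-1}\psi_i\hat Z_{t-i}.
\]
Define the \emph{error} $e_t=(\hat\theta_t-\theta_t)/\mu$, with $e_t=0$ for $t\leq0$. Writing $*$ for convolution, honesty at $t$ means $(\psi*e)_t=(\psi*e)_{t-1}$, that is,
\begin{align}
\label{honest}
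e_t=\sum_{i=1}^{t-1}w_ie_{t-i},\qquad w_i:=\psi_{i-1}-\psi_i.
\end{align}
The weights satisfy $\sum_{i\geq1}w_i=1$. If $\psi$ is non-increasing, they are non-negative, and an honest expert averages earlier errors. Otherwise $\sum_i|w_i|>1$, and he amplifies suitably chosen ones.

Suppose that Alice owns a set $A$ of times and everyone else is honest. Honest predictions reveal their signals, so she knows $\F_t$ at each $t\in A$. A strategy for her is therefore an adapted process $\hat Z$ satisfying \eqref{honest} for all $t\notin A$. This includes withholding evidence ($\hat Z_t=0$) and releasing it later. Every sequence of predictions is in the support of honest play, so off-path beliefs do not arise.

\subsection{Mechanisms}
\label{mechanisms}

A \emph{mechanism} consists of Borel payments $\pi_t(\hat Z_1,\ldots,\hat Z_T,X)$, $t=1,\ldots,T$, with $\E\,\pi_t(Z,X)^2<\infty$. They may depend on $\psi$, $\mu$ and $T$, but not on the schedule. A randomized rule is represented by its mean payments. Since a prediction encodes its signal, asking for signals in place of predictions adds nothing.

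The mechanism is \emph{strategy-proof} if
\[
\E\sum_{t\in A}\pi_t(\hat Z,X)\leq\E\sum_{t\in A}\pi_t(Z,X)
\]
for every $A$ and every strategy of its owner with integrable predictions and payments.

The remaining definitions concern honest play. Put
\[
U_t=\E[\pi_t\mid\F_t],\qquad \bar U_t=\E[\pi_t\mid\F_{t-1}],\qquad L=\sum_t\E\pi_t.
\]
Thus $L$ is the expected loss. A mechanism is \emph{sound} if it is strategy-proof and each $U_t$ has a version that is non-negative and, for fixed $Z_1,\ldots,Z_{t-1}$, convex in $p_t$. Any market scoring rule built from proper rules has this convexity, with or without discounting, because its $U_t$ is a maximum of affine functions.

Let $U_t^0$ be the value of that version at $p_t=p_{t-1}$. The \emph{information premium} is
\[
I_t=\bar U_t-U_t^0\geq0.
\]
For the LMSR it is $I_t^*=\E[\KL(p_t\|p_{t-1})\mid\F_{t-1}]$, where $\KL$ is the relative entropy. A sound mechanism is
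\begin{itemize}
\item \emph{liquid} if $I_t\geq I_t^*$ almost surely, for all $t$;
\item \emph{$\gamma$-selective}, for $0<\gamma\leq1$, if $I_t\geq\gamma\bar U_t$ almost surely, for all $t$.
\end{itemize}
No free riding is the case $\gamma=1$. A smaller $\gamma$ lets an expert who brings no news expect up to a fraction $1-\gamma$ of the average reward.

\section{Which Settings Need No Discounting?}
\label{positive}

Define the \emph{filtered} LMSR by
\begin{align}
\label{filtered}
\pi_t=\sum_{i=0}^{t-1}\psi_i\,(S_{t-i}-S_{t-i-1})=S_t-\sum_{i=1}^{t-1}w_iS_{t-i}-\psi_{t-1}S_0.
\end{align}
An expert is measured against the earlier predictions in proportion to how much her own inference \eqref{honest} relies on them.

\begin{theorem}
\label{filter}
If $\psi$ is non-increasing, then for all $\mu$ and $T$ the filtered LMSR is sound and liquid. Its total payment never exceeds $(\sum_i\psi_i)\log2$.
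\end{theorem}

\begin{proof}
We show that a lie cannot raise the expected total payment and cannot lower the expected payment of an honest account.

Given $\F_t$, announcing $\theta_t+\varepsilon$ in place of $\theta_t$ lowers the expected score by
\[
D_t(\varepsilon)=\log\E[e^{\varepsilon X}\mid\F_t]-\varepsilon\,\E[X\mid\F_t].
\]
This function is convex, vanishes at $0$ and is positive elsewhere. If $u\leq t$ and $\varepsilon$ is $\F_u$-measurable, concavity of the logarithm gives $\E[D_t(\varepsilon)\mid\F_u]\leq D_u(\varepsilon)$.

Fix a strategy of the owner of $A$, and let $\ell_t=\E D_t(\mu e_t)$. Let $t\notin A$. The weights in \eqref{honest} are non-negative and sum to at most $1$, so
\[
\ell_t\leq\sum_{i<t}w_i\,\E D_t(\mu e_{t-i})\leq\sum_{i<t}w_i\ell_{t-i}.
\]
By \eqref{filtered}, account $t$ expects at least what it expects under honest play. On the other hand,
\begin{align}
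\label{total}
\sum_{t=1}^T\pi_t=\sum_{u=1}^T\psi_{T-u}(S_u-S_0),
\end{align}
whose expectation falls by $\sum_u\psi_{T-u}\ell_u\geq0$. Alice loses at least that much, which proves strategy-proofness.

Under honest play,
\[
U_t=\sum_{i<t}w_i\KL(p_t\|p_{t-i})+\psi_{t-1}\KL(p_t\|p_0).
\]
The coefficients are non-negative and sum to $1$. Hence $U_t\geq0$, and $U_t$ differs from $\KL(p_t\|p_{t-1})$ by an affine function of $p_t$. It is therefore convex, with $I_t=I_t^*$. The bound on the loss follows from \eqref{total}, since $S_u\leq0$ and $S_0=-\log2$.
\qed
\end{proof}

\begin{remark}
If all $\psi_i>0$, every lie or delay of positive probability is strictly costly. In general, adding $(S_t-S_0)/T$ to $\pi_t$ makes it so, and adds at most $\log2$ to the loss. Thus promptness can be had in the strict sense required by \cite{Ban18}.
\end{remark}

\section{Lower Bounds for All Sound Mechanisms}
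\label{negative}

\subsection{Small Lies}

Call $e\in\R^n$ \emph{feasible for} $A\subseteq\{1,\ldots,n\}$ if it satisfies \eqref{honest} for all $t\notin A$. Call a real $n\times n$ array $b$ \emph{stable} if
\begin{align}
\label{stable}
\sum_{t\in A}\sum_{u=1}^nb(t,u)\,e_u^2\geq0\qquad\text{for every $A$ and every $e$ feasible for $A$.}
\end{align}
One may think of $b(t,u)$ as the weight that account $t$ puts on the score at time $u$. Its \emph{tail sums} are $m(t,u)=\sum_{v\geq u}b(t,v)$. The same terms apply to arrays indexed by $s,\ldots,T$, with errors before $s$ set to zero.

Let $\mathcal H_s$ be the set of bounded smooth functions of $z_1,\ldots,z_s$ whose derivatives of every order are bounded.

\begin{proposition}
\label{local}
Take a strategy-proof mechanism, a time $s$, and $\omega=f^2$ with $f\in\mathcal H_s$. For $s\leq t,u\leq T$ define, under honest play,
\begin{align}
\label{m}
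m(t,u)=\E\Bigl[\pi_t\cdot\bigl(\partial_u^2\omega-2Z_u\partial_u\omega+(Z_u^2-1-\mu^2)\,\omega\bigr)\Bigr].
\end{align}
These numbers are the tail sums of a stable array.
\end{proposition}

\begin{proof}
See \ref{app-local}.
\end{proof}

For $\omega=1$, \eqref{m} is the covariance of $\pi_t$ with $Z_u^2$. So the only way to charge for a small lie is to make honest rewards depend on the strength of the evidence.

\subsection{Alice-Bob-Alice Schedules}

When honest experts can amplify errors, the diagonal of $m$ is controlled by its first column, however long the market runs.

\begin{proposition}
\label{array}
Suppose that $\psi$ is not non-increasing. There are an integer $g\geq1$ and a constant $C\geq1$, depending only on $\psi$, such that every stable array of size $n\geq2g$ satisfies
\begin{align}
\sum_{t=g+1}^nm(t,t)\leq C\Bigl(\sum_{t=1}^nm(t,1)+\sum_{t=g+1}^{2g}|m(t,1)|\Bigr).
\end{align}
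\end{proposition}

\begin{proof}
See \ref{app-array}.
\end{proof}

The diagonal, in turn, controls the information premium. Let
\[
\kappa_t=\E[U_t\,(Z_t^2-1-\mu^2)\mid\F_{t-1}].
\]

\begin{lemma}
\label{premium}
In a sound mechanism, $0\leq I_t\leq2\kappa_t$. Moreover $\frac14\mu^2\sech^4\theta_{t-1}\leq I_t^*\leq\frac12\mu^2$.
\end{lemma}

\begin{proof}
See \ref{app-premium}.
\end{proof}

\subsection{The Loss}

Informally, these statements say that at every stage the expected remaining payments must either be partly paid out, or fluctuate with the current evidence, by an amount comparable to \emph{all} the remaining premiums. Along a history of slightly weak evidence the fluctuations are downward. The remaining payments cannot become negative, so they must start large.

\begin{theorem}
\label{linear}
Suppose that $\psi$ is not non-increasing. There is $c=c(\psi)>0$ such that, for $\mu^2=1/T$ and all sufficiently large $T$, every sound liquid mechanism has $L\geq cT$.
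\end{theorem}

\begin{theorem}
\label{exponential}
Suppose that $\psi$ is not non-increasing, and let $0<\gamma\leq1$. There is $c=c(\psi,\gamma)>0$ such that, for all $\mu\in(0,1]$ and $t\leq T$, every sound $\gamma$-selective mechanism satisfies
\begin{align}
\label{decay}
\E\sqrt{\bar U_t}\leq2e^{-ct}\sqrt L,\qquad\Pr\bigl(\bar U_t>e^{-ct}L\bigr)\leq2e^{-ct/2}.
\end{align}
If the mechanism is also liquid and $\mu^2=1/T$, then $L\geq e^{cT}$ for all sufficiently large $T$.
\end{theorem}

\begin{proof}
Both theorems are proved in \ref{app-loss}.
\end{proof}

The rate $c$ does not depend on $\mu$. The decay is therefore not caused by the market running out of things to learn. With $\mu^2=1/T$ and a fixed budget, rewards typically fall below $T^{-10}$ after $O(\log T)$ predictions, when almost none of the evidence has arrived.

\begin{remark}
The proofs use only sets $A$ made of at most two runs of consecutive times. Both theorems therefore hold even if there are known to be just two experts, and Alice speaks in at most two runs.
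\end{remark}

\section{Mechanisms That Meet the Bounds}
\label{matching}

\subsection{Separate Scoring}

\begin{proposition}
\label{separate}
For every $\psi$, the mechanism $\pi_t=S_t-S_0$ is sound and liquid, and $L\leq T\log2$.
\end{proposition}

\begin{proof}
Among $\F_t$-measurable predictions, $\theta_t$ maximizes $\E S_t$. So honest play maximizes the expectation of every account at once. Also $U_t=\KL(p_t\|p_0)$ is convex, lies in $[0,\log2]$ and has premium $I_t^*$.
\qed
\end{proof}

\subsection{Directional Stakes}

The next mechanism pays nothing for an unchanged prediction. It pays the increment of the exponential scoring rule $-e^{-X\hat\theta}$, familiar from boosting, times a stake that depends on the previous prediction and on the direction of the move:
\begin{align}
\label{stakes}
\pi_t=2\exp\bigl(\beta\,\hat\theta_{t-1}\sgn\hat Z_t\bigr)\bigl(e^{-X\hat\theta_{t-1}}-e^{-X\hat\theta_t}\bigr),\qquad\beta=\frac{\E|\sinh\mu W_1|}{e^{\mu^2/2}-1}.
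\end{align}
An expert who pushes the price down can later buy more cheaply, but at a smaller stake. With this $\beta$ she never gains by the exchange.

\begin{proposition}
\label{directional}
For every $\psi$, the mechanism \eqref{stakes} is sound, liquid and $1$-selective, and $L\leq\mu^2Te^{3T}$.
\end{proposition}

\begin{proof}
See \ref{app-directional}.
\end{proof}

\begin{corollary}
\label{classification}
Fix a summable invertible $\psi$, and let $\mu^2=1/T$. The infimum of $L$ over sound liquid mechanisms is $\Theta(1)$ if $\psi$ is non-increasing, and $\Theta(T)$ otherwise. In the latter case, the infimum over those that are also $\gamma$-selective is $e^{\Theta(T)}$ for each fixed $\gamma\in(0,1]$. For $\psi_i=\rho^i$ with $|\rho|<1$, the first case holds exactly when $\rho\geq0$.
\end{corollary}

\begin{proof}
Liquidity gives $L\geq\sum_t\E I_t^*$. This sum is the mutual information between $X$ and $\theta_T$, which is a positive constant because $\theta_T$ is $N(X,1)$ given $X$. The other bounds are Theorems \ref{filter}, \ref{linear} and \ref{exponential} and Propositions \ref{separate} and \ref{directional}.
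\qed
\end{proof}

\section{Discussion}
\label{discussion}

\subsection{Conclusions}

In our model, the cost of truthfulness depends on whether honest experts average earlier errors or can amplify them. In the first case the failure of the LMSR is repaired by changing the benchmark against which a prediction is scored. In the second, a sound mechanism cannot be both liquid and of bounded loss, and one that limits free riding must let its rewards decay exponentially.

One entry of Table \ref{card} is open. The filtered LMSR pays free riders when $\psi_1>0$, and we do not know whether this can be avoided at subexponential cost. Our lower bounds use exact equilibrium, convex rewards and a binary outcome. The last enters through $X^2=1$ in the derivation of \eqref{m}, and we make no claim for continuous outcomes. Our upper bounds make truth an equilibrium, without asserting that it is the only one. The exponential upper bound is attained by \eqref{stakes}; we have not shown that a discounted LMSR attains it in this model.

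\subsection{Implementation Notes}

The filtered rule can run on top of an ordinary LMSR market maker. Each trade is copied, at its original price and scaled by $\psi_i$, into the account that predicts $i$ steps later. For autoregressive signals this reduces to
\[
\pi_t=\rho\,\pi_{t-1}+S_t-S_{t-1},
\]
so a new account starts with a copy of a fraction $\rho$ of the previous account's shares and cash. The loss is at most $\log2/(1-\rho)$. The designer does need to know $\psi$.

\cite{Ban18} suggests resetting the discount factor, possibly at unannounced times, to keep rewards from vanishing. Theorem \ref{exponential} covers randomized and history-dependent rules, so resets cannot prevent the decay under its hypotheses. They may still help when private information leaks through other channels, as he envisages and our model excludes.

\newpage
\appendix

\section{Proof of Proposition \ref{local}}
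\label{app-local}

The payments need not be differentiable, so we use Gaussian integration by parts to put all derivatives on the density. Let $P(z,x)=\frac12\prod_j\varphi(z_j-\mu x)$. For $F(z,x)$ smooth in $z$, with $F$ and its derivatives of polynomial growth, define
\[
\Gamma_{tj}(F)=-\sum_x\int\pi_t\,\partial_j(FP)\,dz=\E\bigl[\pi_t\cdot\bigl((Z_j-\mu X)F-\partial_jF\bigr)\bigr].
\]

Fix $f\in\mathcal H_T$ and $d\in\R^T$. For small $|\varepsilon|$, the map $z\mapsto z+\varepsilon f(z)d$ is a diffeomorphism with bounded displacement. By the change of variables formula, the image density $P_\varepsilon$ and its first two $\varepsilon$-derivatives are bounded by $C'e^{C'|z|}P$ for some $C'$. Integrating against smooth compactly supported functions identifies these derivatives at $\varepsilon=0$ as
\[
-\sum_jd_j\partial_j(fP)\qquad\text{and}\qquad\sum_{i,j}d_id_j\partial_i\partial_j(f^2P).
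\]
Since $\pi_t$ is square-integrable, dominated convergence shows that $J_t(\varepsilon)=\E\,\pi_t(Z+\varepsilon f(Z)d,X)$ is finite and twice differentiable near $0$, with
\begin{align}
\label{derivatives}
J_t'(0)=\sum_jd_j\Gamma_{tj}(f),\qquad J_t''(0)=\sum_{i,j}d_id_j\sum_x\int\pi_t\,\partial_i\partial_j(f^2P)\,dz.
\end{align}

\emph{First order.} We claim that
\begin{align}
\label{foc}
\Gamma_{tj}(f)=0\qquad\text{for all $t$, all $j$ and all $f\in\mathcal H_j$.}
\end{align}
Take $d_i=\alpha_{i-j}$ for $i\geq j$, and $d_i=0$ for $i<j$. Then $\psi*d$ vanishes except at $j$. So $Z+\varepsilon f(Z)d$ is adapted, and honest at all times other than $j$. It is available to the owner of $\{j\}$ and to the owner of $\{j,t\}$. Strategy-proofness for both sets gives $J_t'(0)=0$, that is,
\[
\sum_{i\geq j}\alpha_{i-j}\Gamma_{ti}(f)=0.
\]
As $\alpha_0=1$ and $\mathcal H_j\subseteq\mathcal H_i$ for $i\geq j$, downward induction on $j$ proves \eqref{foc}. By smooth cutoffs and dominated convergence, \eqref{foc} extends to smooth functions of $z_1,\ldots,z_j$ that have polynomial growth together with their derivatives.

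\emph{Second order.} Now let $f\in\mathcal H_s$ and $\omega=f^2$. We have $\partial_i(\omega P)=(\partial_i\omega-z_i\omega+\mu x\omega)P$. For $s\leq i\leq j$, the first two terms in parentheses depend only on $z_1,\ldots,z_j$. Hence \eqref{foc} gives
\begin{align}
\label{hessian}
\sum_x\int\pi_t\,\partial_j\partial_i(\omega P)\,dz=-\Gamma_{tj}(\mu x\omega).
\end{align}
Again by \eqref{foc}, $\Gamma_{tj}(\mu x\omega)=\Gamma_{tj}(F)$ for $F=(z_j+\mu x)\omega-\partial_j\omega$. Since $x^2=1$,
\[
(z_j-\mu x)F-\partial_jF=\partial_j^2\omega-2z_j\partial_j\omega+(z_j^2-1-\mu^2)\omega.
\]
So \eqref{hessian} equals $-m(t,j)$.

Let $A\subseteq\{s,\ldots,T\}$, let $e$ be feasible for $A$ and zero before $s$, and put $d_j=e_j-e_{j-1}$. Then $Z+\varepsilon f(Z)d$ is a strategy for the owner of $A$, so $\sum_{t\in A}J_t''(0)\leq0$. Put $b(t,u)=m(t,u)-m(t,u+1)$, with $m(t,T+1)=0$. By \eqref{derivatives} and \eqref{hessian},
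\[
-J_t''(0)=\sum_{i,j\geq s}d_id_j\,m(t,\max(i,j))=\sum_{j\geq s}m(t,j)(e_j^2-e_{j-1}^2)=\sum_{u\geq s}b(t,u)e_u^2.
\]
Thus $b$ is stable.
\qed

\section{Proof of Proposition \ref{array}}
\label{app-array}

Let $h_i=\alpha_0+\cdots+\alpha_i$, with $h_i=0$ for $i<0$. The vector $e_v=h_{v-t}$ is the effect of a single lie at $t$, and is feasible for every set containing $t$. We have $h_0=1$, $H:=\sup_i|h_i|<\infty$, and $h_i\to1/\sum_j\psi_j\neq0$. Also $\sum_i|w_i|>1$ and $\psi_i\to0$. We can therefore fix $g$ and $\eta\in(0,1]$ such that
\begin{align}
\label{g}
\Lambda:=\sum_{i=1}^g|w_i|\quad\text{satisfies}\quad\Lambda^2>1+\psi_g^2,\qquad\text{and}\qquad|h_i|\geq\eta\ \text{ for all }i\geq g.
\end{align}
Let $\sigma_i\in\{-1,1\}$ satisfy $\sigma_iw_i=|w_i|$. The constants $C_1,C_2,C_3$ below depend only on $\psi$.

For a stable array $b$ of size $n$, write
\[
b_A(u)=\sum_{t\in A}b(t,u),\qquad B(u)=b_{[1,n]}(u),\qquad G=\sum_uB(u)=\sum_tm(t,1).
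\]
For $r\leq u$, the unit vector at $u$ is feasible for $[r,n]$. Hence
\begin{align}
\label{signs}
b_{[r,n]}(u)\geq0,\qquad B(u)\geq0,\qquad b_{[1,r-1]}(u)\leq B(u)\qquad(r\leq u).
\end{align}
If Bob has the single time $t$ and Alice has all the others, stability says that
\begin{align}
\label{bob}
\sum_ub(t,u)e_u^2\leq\sum_uB(u)e_u^2\qquad\text{whenever $e$ satisfies \eqref{honest} at $t$.}
\end{align}

We first bound the diagonal up to a boundary term.

\begin{lemma}
\label{bulk}
For a stable array of size $n\geq g$, let $K=\sum_tm(t,t)$ and $Q=\sum_{t\leq g}\max(b(t,t),0)$. Then $K\leq C_1(G+Q)$.
\end{lemma}

\begin{proof}
Put $\Delta_i=\sum_{t>i}b(t,t-i)$ for $i\geq0$, and $\Delta_-=\sum_{t<u}b(t,u)$. Then
\begin{align}
\label{K}
K=\Delta_0+\Delta_-=\sum_rb_{[1,r]}(r),\qquad\Delta_-=\sum_ub_{[1,u-1]}(u)\leq G,
\end{align}
where the inequality is \eqref{signs}.

\emph{Alice surrounds Bob.} For each $t$, let $e_{t-i}=\sigma_i$ for $1\leq i\leq\min(g,t-1)$. Let $e_t$ be the sum of the corresponding $|w_i|$, and let all other entries be zero. Thus $e_t=\Lambda$ for $t>g$, and $0\leq e_t\leq\Lambda$ otherwise. Summing \eqref{bob} over $t$ gives
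\begin{align}
\label{upper}
\Lambda^2\Delta_0+\Delta_1+\cdots+\Delta_g\leq(\Lambda^2+g)G+\Lambda^2Q.
\end{align}

\emph{Alice lies and retracts before Bob speaks.} Let $\nu=\alpha*(\psi_0,\ldots,\psi_{g-1},0,0,\ldots)$, with $\nu_i=0$ for $i<0$. Then $\nu_0=1$, $\nu_i=0$ for $0<i<g$, $\nu_g=-\psi_g$, and $N:=\sum_i\nu_i^2<\infty$.

For $u\leq n-g$, take $e_v=\nu_{v-u}$. Since $\psi*e$ vanishes from $u+g$ onward, $e$ is feasible for $[1,u+g]$. By stability and \eqref{signs},
\begin{align}
\label{prefix}
b_{[1,u+g]}(u)+\psi_g^2\,b_{[1,u+g]}(u+g)+\sum_{v>u+g}B(v)\nu_{v-u}^2\geq0.
\end{align}
A single lie at $r$ by the owner of $[1,r]$ likewise gives $b_{[1,r]}(r)\geq-H^2G$. So by \eqref{K},
\[
\sum_{r>g}b_{[1,r]}(r)\leq K+gH^2G.
\]
Sum \eqref{prefix} over $u\leq n-g$, and add $B(u)\geq0$ for each $u>n-g$. The leading terms together contain each $b(t,u)$ with $t\leq u+g$ exactly once. Therefore
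\begin{align}
\label{lower}
\Delta_-+\Delta_0+\cdots+\Delta_g\geq-\psi_g^2K-(g\psi_g^2H^2+N)G.
\end{align}

The left side of \eqref{upper} minus that of \eqref{lower} is $(\Lambda^2-1)K-\Lambda^2\Delta_-$. Using $\Delta_-\leq G$, we obtain
\[
(\Lambda^2-1-\psi_g^2)K\leq(2\Lambda^2+g+g\psi_g^2H^2+N)G+\Lambda^2Q.
\]
The coefficient of $K$ is positive by \eqref{g}.
\qed
\end{proof}

The restriction of $b$ to indices greater than $g$ is stable, as one sees by extending error vectors by zeros. Applied to this restriction, Lemma \ref{bulk} gives
\begin{align}
\label{restricted}
\sum_{t>g}m(t,t)\leq C_1\Bigl(G'+\sum_{t=g+1}^{2g}\max(b(t,t),0)\Bigr),\qquad G':=\sum_{v>g}b_{[g+1,n]}(v).
\end{align}
It remains to bound the two terms on the right.

\emph{The diagonal entries.} Fix $t>g$ and let $\lambda=\sum_{i<t}|w_i|\geq\Lambda$. Take $e_{t-i}=\sigma_i$ for $1\leq i<t$, and $e_t=\lambda$. Continue $e$ after $t$ either by the constant $\lambda$ or by $0$. The two cases of \eqref{bob} give
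\begin{align*}
m(t,1)+(\lambda^2-1)\,m(t,t)&\leq\lambda^2G,\\
m(t,1)-m(t,t)+\lambda^2b(t,t)&\leq\lambda^2G.
\end{align*}
Add $\lambda^2-1$ times the second to the first, and divide by $\lambda^2$. This yields $(\lambda^2-1)b(t,t)\leq\lambda^2G-m(t,1)$, whence
\begin{align}
\label{diagonal}
b(t,t)\leq C_2\bigl(G+|m(t,1)|\bigr)\qquad(t>g).
\end{align}

\emph{The sum $G'$.} For $g<t\leq2g$, let Alice own $[1,g]\cup\{t\}$ and lie only at $t$. For $v>g$ we have $b_{[1,g]}(v)=B(v)-b_{[g+1,n]}(v)$. For $v>t$, applying \eqref{bob} to the unit vector at $v$ gives $b(t,v)\leq B(v)$. Stability therefore implies
\[
\sum_{v\geq t}b_{[g+1,n]}(v)\,h_{v-t}^2\leq b(t,t)+2H^2G.
\]
Sum over these $t$. All terms on the left are non-negative by \eqref{signs}. Each $v>g$ receives a coefficient of at least $\eta^2$: use $t=v$ if $v\leq2g$, and $t=g+1$ otherwise. With \eqref{diagonal},
\begin{align}
\label{Gprime}
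G'\leq C_3\Bigl(G+\sum_{t=g+1}^{2g}|m(t,1)|\Bigr).
\end{align}
Substituting \eqref{diagonal} and \eqref{Gprime} in \eqref{restricted} proves the proposition.
\qed

\section{Proof of Lemma \ref{premium}}
\label{app-premium}

Condition on $\F_{t-1}$ throughout. Both $I_t$ and $\kappa_t$ are linear in the function $U_t$. Both vanish when it is affine in $p_t$, because $\E p_t=p_{t-1}$ and $\E[Z_t^2-1-\mu^2\mid X]=0$.

A convex function on $(0,1)$ is an affine function plus a non-negative mixture of the hinges $(p-q)^+$ with $q\geq p_{t-1}$ and $(q-p)^+$ with $q<p_{t-1}$. Square-integrability of $U_t$ justifies Fubini's theorem, so it suffices to treat one hinge. By symmetry, take the first kind.

Let $a\geq0$ be the value of $Z_t$ at which $p_t=q$. The density of $Z_t$ is proportional to $\varphi(z)\cosh(\theta_{t-1}+\mu z)$. Since $p_t=(1+\tanh\theta_t)/2$, the hinge times this density is a positive multiple of $\sinh(\mu(z-a))\varphi(z)$ on $z>a$, and zero elsewhere. Up to that multiple, two integrations by parts give
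\[
\kappa_t=\int_a^\infty\sinh(\mu(z-a))\,(\varphi''-\mu^2\varphi)(z)\,dz=\mu\varphi(a).
\]
For $y\geq0$ we have $\sinh\mu y\leq\mu\sinh y\leq\mu ye^{y^2/6}$. Hence
\begin{align}
\label{sinh}
\int_0^\infty\sinh(\mu y)\,e^{-y^2/2}\,dy\leq\tfrac32\mu.
\end{align}
As $\varphi(a+y)\leq\varphi(a)e^{-y^2/2}$, we get, up to the same multiple,
\[
0\leq I_t=\int_0^\infty\sinh(\mu y)\,\varphi(a+y)\,dy\leq\tfrac32\mu\varphi(a)\leq2\kappa_t.
\]

Next, $I_t^*$ is the mutual information between $X$ and $Z_t$. It is at most the relative entropy of $N(\pm\mu,1)$ from $N(0,1)$, which is $\mu^2/2$. For the lower bound, the inequalities of Pinsker and Cauchy--Schwarz give
\[
I_t^*\geq\tfrac12\mathrm{Var}(\tanh\theta_t)\geq\frac{\mathrm{Cov}(\tanh\theta_t,Z_t)^2}{2\,\mathrm{Var}(Z_t)}.
\]
Here $\mathrm{Cov}(\tanh\theta_t,Z_t)=\mathrm{Cov}(X,Z_t)=\mu\sech^2\theta_{t-1}$, and $\mathrm{Var}(Z_t)\leq2$.
\qed

\section{Proof of Theorems \ref{linear} and \ref{exponential}}
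\label{app-loss}

Let $g$ and $C$ be as in Proposition \ref{array}. Fix a smooth even function $\xi:\R\to[0,1]$, supported in $[-1,1]$ and not identically zero. Put
\[
\chi(z)=(\xi^2)''(z)-2z\,(\xi^2)'(z)+(z^2-1-\mu^2)\,\xi(z)^2.
\]
This function is even and compactly supported. Choose $M\geq1$ with $|\chi|\leq M$ for all $\mu\leq1$. Write $V_s=\sum_{t\geq s}U_t\geq0$, so that $\E V_1=L$.

\begin{lemma}
\label{block}
Take a sound mechanism, $s\leq T-2g+1$, and $0<\delta\leq1/(2M)$. Let $\Omega$ be the square of a function in $\mathcal H_{s-1}$. Then
\begin{align}
\label{step}
\E\bigl[\Omega\,(1-\delta\chi(Z_s))\,V_{s+2g}\bigr]+\frac\delta C\sum_{t\geq s+2g}\E\bigl[\Omega\,\xi(Z_s)^2\kappa_t\bigr]\leq\E[\Omega V_s].
\end{align}
\end{lemma}

\begin{proof}
Apply Proposition \ref{local} with $\omega=\Omega\,\xi(z_s)^2$. By \eqref{m},
\[
m(t,s)=\E[\Omega\chi(Z_s)U_t]\quad(t\geq s),\qquad m(t,t)=\E[\Omega\,\xi(Z_s)^2\kappa_t]\quad(t>s).
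\]
Since $U_t\geq0$ and $\kappa_t\geq0$, Proposition \ref{array} gives
\[
\frac1C\sum_{t\geq s+2g}\E[\Omega\,\xi(Z_s)^2\kappa_t]\leq\E[\Omega\chi(Z_s)V_{s+2g}]+2M\,\E[\Omega\,(V_s-V_{s+2g})].
\]
Multiply by $\delta$ and use $2M\delta\leq1$.
\qed
\end{proof}

In both proofs below, $s_i=1+2gi$.

\medskip
\emph{Proof of Theorem \ref{linear}.} Take $\delta=1/(2M)$ and $\Omega_i=\prod_{l=0}^{i-1}(1-\delta\chi(Z_{s_l}))$. Every factor lies in $[\frac12,\frac32]$, so $\sqrt{\Omega_i}\in\mathcal H_{s_i-1}$. Sum \eqref{step}, with $s=s_i$ and $\Omega=\Omega_i$, over $0\leq i<\lfloor T/2g\rfloor$. The terms containing $V$ telescope, and the last one is non-negative. By liquidity and Lemma \ref{premium},
\begin{align}
\label{sum}
L\geq\frac{\delta\mu^2}{8C}\sum_i\sum_{t\geq s_{i+1}}\E\bigl[\Omega_i\,\xi(Z_{s_i})^2\sech^4\theta_{t-1}\bigr].
\end{align}

We bound each expectation from below. By \eqref{reference} and $\mu^2T=1$, it is at least
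\[
e^{-1/2}\,\E_0\bigl[\Omega_i\,\xi(Z_{s_i})^2\sech^3\theta_{t-1}\bigr].
\]
Since $\chi\varphi=(\xi^2\varphi)''-\mu^2\xi^2\varphi$, we have $\E_0\chi(Z_1)\leq0$. So the weight $\Omega_i\xi(Z_{s_i})^2$ has $\E_0$-mean at least $c_0:=\E_0\,\xi(Z_1)^2>0$.

Normalize this weight to a probability density with respect to the standard normal law. Under the resulting law the coordinates are independent and symmetric, with second moments at most $\frac32$. Hence $\theta_{t-1}^2$ has mean at most $\frac32$. Using $\sech\theta\geq e^{-\theta^2/2}$ and Jensen's inequality, each expectation in \eqref{sum} is at least $c_0e^{-1/2-9/4}$.

With $n=\lfloor T/2g\rfloor$, the sum has at least $gn(n-1)$ terms, which is of order $T^2$. As $\mu^2=1/T$, the theorem follows.
\qed

\medskip
\emph{Proof of Theorem \ref{exponential}.} Selectivity and Lemma \ref{premium} give $\kappa_t\geq\gamma\bar U_t/2$. Thus \eqref{step} implies
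\[
\E[\Omega\,q(Z_s)V_{s+2g}]\leq\E[\Omega V_s],\qquad q:=1-\delta\chi+\frac{\delta\gamma}{2C}\,\xi^2\geq\tfrac12.
\]
Now take $\Omega_i=\prod_{l=0}^{i-1}q(Z_{s_l})$. By induction, $\E[\Omega_iV_{s_i}]\leq L$ whenever $s_i\leq T$.

The function $\chi$ has mean zero under the true law, because for $x=\pm1$
\[
\int\bigl((\xi^2\varphi)''-\mu^2\xi^2\varphi\bigr)(z)\,e^{\mu xz}\,dz=0.
\]
Also $\E\,\xi(Z_s)^2\geq e^{-1/2}c_0$ by \eqref{reference}. From $1/q=1-(q-1)+(q-1)^2/q$ we get
\[
\E\frac1{q(Z_s)}\leq1-\frac{\delta\gamma}{2C}\,e^{-1/2}c_0+2\delta^2(M+1)^2.
\]
Fix $\delta$ so small that the right side is at most some $r\in[\frac12,1)$. Both $\delta$ and $r$ depend only on $\psi$ and $\gamma$.

The variables $XZ_s=\mu+XW_s$ are independent, and $q$ is even. So the $q(Z_s)$ are independent, and $\E[1/\Omega_i]\leq r^i$. Given $t$, let $i=\lfloor(t-1)/2g\rfloor\geq t/2g-1$. Then $s_i\leq t$ and $\Omega_i$ is $\F_{t-1}$-measurable, so
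\[
\E[\Omega_i\bar U_t]=\E[\Omega_iU_t]\leq\E[\Omega_iV_{s_i}]\leq L.
\]
By Cauchy--Schwarz,
\[
\E\sqrt{\bar U_t}\leq\sqrt{\E[\Omega_i\bar U_t]\;\E[1/\Omega_i]}\leq r^{i/2}\sqrt L\leq2e^{-ct}\sqrt L,\qquad c:=\frac{\log(1/r)}{4g}.
\]
Markov's inequality gives the second part of \eqref{decay}.

Finally, let the mechanism be liquid, with $\mu^2=1/T$. Then $\bar U_T\geq I_T\geq\frac14\mu^2\sech^4\theta_{T-1}$. By \eqref{reference} and Jensen's inequality,
\[
\E\sech^2\theta_{T-1}\geq e^{-1/2}\,\E_0\sech\theta_{T-1}\geq e^{-1}.
\]
Hence $L\geq e^{2cT}/(16e^2T)$, which exceeds $e^{cT}$ for large $T$.
\qed

\section{Proof of Proposition \ref{directional}}
\label{app-directional}

Let $v(y)=\cosh y-1=2\sinh^2(y/2)$ for $y>0$, and $v(y)=0$ for $y\leq0$. This function is log-concave. Put $R(y)=\E\,v(y+\mu W_1)$, which is positive and smooth. Integrating a jointly log-concave function over one of its variables preserves log-concavity \citep{Prekopa73}, so $R$ is log-concave. We have $R(0)=\frac12(e^{\mu^2/2}-1)$ and $R'(0)=\frac12\E|\sinh\mu W_1|$. Thus $\beta=R'(0)/R(0)$, and
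\begin{align}
\label{tangent}
R(y)\leq R(0)e^{\beta y}\qquad\text{for all }y.
\end{align}

Fix any strategy and any account $t$. Abbreviate $\theta=\theta_{t-1}$, $\hat\theta=\hat\theta_{t-1}$ and $y=\theta_t-\hat\theta$. Since $\E[e^{-Xa}\mid\F_t]=\cosh(\theta_t-a)/\cosh\theta_t$,
\[
\E[\pi_t\mid\F_t]=2e^{\beta\hat\theta\sgn\hat Z_t}\;\frac{\cosh y-\cosh(\theta_t-\hat\theta_t)}{\cosh\theta_t}.
\]
A move in the direction opposite to $y$ earns at most zero. Among moves in the direction of $y$, the best is $\hat\theta_t=\theta_t$. Hence
\begin{align}
\label{best}
\E[\pi_t\mid\F_t]\leq2\,\frac{e^{\beta\hat\theta}v(y)+e^{-\beta\hat\theta}v(-y)}{\cosh\theta_t},
\end{align}
with equality if $\hat\theta_t=\theta_t$.

Given $\F_{t-1}$, the density of $Z_t$ is $\varphi(z)e^{-\mu^2/2}\cosh(\theta+\mu z)/\cosh\theta$. So by \eqref{best} and \eqref{tangent},
\begin{align}
\label{cap}
\E[\pi_t\mid\F_{t-1}]\leq2e^{-\mu^2/2}\,\frac{e^{\beta\hat\theta}R(\theta-\hat\theta)+e^{-\beta\hat\theta}R(\hat\theta-\theta)}{\cosh\theta}\leq2(1-e^{-\mu^2/2})\,\frac{\cosh\beta\theta}{\cosh\theta}.
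\end{align}
The last expression does not depend on the strategy, and honest play attains it. Honest play therefore maximizes the expectation of every account, and the mechanism is strategy-proof.

The honest payments are square-integrable, since normal variables have all exponential moments. By \eqref{best}, $U_t$ is non-negative and vanishes at $Z_t=0$. It is the maximum, over possible announcements, of affine functions of $p_t$, and so is convex. The mechanism is thus sound and $1$-selective, and $I_t$ is the last expression in \eqref{cap}.

Since $|\sinh|\geq\cosh-1$, we have $\beta\geq1$. So $I_t\geq2(1-e^{-\mu^2/2})\geq\mu^2/2\geq I_t^*$, and the mechanism is liquid.

By \eqref{sinh}, $\E|\sinh\mu W_1|\leq3\mu/\sqrt{2\pi}$. As $e^{\mu^2/2}-1\geq\mu^2/2$, it follows that $\beta^2\mu^2/2\leq9/\pi<3$. Using \eqref{reference},
\[
L=2(1-e^{-\mu^2/2})\sum_{t=1}^Te^{(\beta^2-1)\mu^2(t-1)/2}\leq\mu^2Te^{3T}.
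\]
\qed

\end{document}
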